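# Smoothed Online Optimization for Target Tracking without Convexity: Exact Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal dimension-free competitive ratio of *Smoothed Online Optimization for Target Tracking* (SOOTT) when the adversarial cost is an arbitrary nonnegative lower semicontinuous function. The cost may be non-convex, and it may confine the action to a changing discrete set. The results hold for every finite linear memory filter, including the sliding window. When the current cost is known, we give exact formulas for the deterministic and randomized ratios. The deterministic optimum is attained by one proximal step from a linearly predicted point. When the target of the adversary is hidden and the cost has a Lipschitz square root, we again give the exact ratio, and an optimal algorithm never reads the adversarial cost. For a window of length $w$ and switching weight $\lambda$, the two known-cost ratios are $\Theta(1+\lambda+w^2+w/\lambda)$. We also show that the dependence on $\lambda$ improves polynomially in every fixed dimension.

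## 1 Introduction

This paper studies the SOOTT problem of Zeynali, Sahebdel, Liu, Hajiesmaili and Sitaraman [1]. In each round an agent pays a tracking cost on the average of its recent actions, an adversarial cost on its current action, and a switching cost. The guarantees of [1] require the adversarial cost to be smooth and strongly convex, with enough curvature relative to the window length. That paper closes by asking for competitive algorithms under weaker convexity and smoothness assumptions.

The motivating application shows why this matters. A cluster operator shares machines between training jobs, which have a rolling service target, and inference requests. Machines come in whole units, a training job may need a minimum number of them to run at all, and a running job carries a fixed overhead. Each of these features makes the per-round cost non-convex.

On the theory side, the exact competitive ratios known for quadratic switching costs rely on convexity. They cover one step of memory [2, 3], or general linear dynamics with fixed quadratic costs [4]. For non-convex costs, the best published bound we know of is $1+4/m$, for one step of memory and $m$-quadratic growth. The algorithm behind it ignores the switching cost, and whether one can do better is posed as open in [6]. Appendix A reviews the literature further.

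**Main contributions.** We solve the non-convex problem exactly in the dimension-free sense, with no growth condition on the adversarial cost.

*Known costs.* Theorem 3.1 gives the optimal deterministic ratio for arbitrary costs. Theorem 3.2 gives the optimal randomized ratio for every degree of weak convexity, from convex to arbitrary.

*Hidden targets.* Theorem 4.1 gives the optimal ratio when the target is revealed after the action and the square root of the cost is Lipschitz. The ratio is finite for all parameter values.

*Case study.* Section 5 evaluates the formulas for the sliding window. For non-convex costs with quadratic growth, it improves $1+4/m$ to $2/m+O(m^{-2/3})$ as $m\to0$, and to $\widetilde O(m^{-d/(d+1)})$ in dimension $d$. This answers the question of [6] for small $m$.

*Technical novelty.* A non-convex adversary can force the agent's actions to be orthonormal, while the offline solution plays a moving average of the agent's *future* actions. We show that no other adversary is stronger. The Lagrange multiplier of this adversary's single norm constraint is the proximal weight of an optimal algorithm.

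## 2 Problem Formulation

**Model and problem statement.** At time $t=1,\dots,T$ the agent chooses $x_t\in\mathbb R^d$, with $x_t=0$ for $t\le0$, and pays

$$\|\bar x_t-\tau_t\|^2+f_t(x_t-u_t)+\lambda\|x_t-x_{t-1}\|^2,\qquad \bar x_t=\frac1{w+1}\sum_{i=0}^wx_{t-i}.\tag{1}$$

Here $\lambda>0$ is the weight $\lambda_2$ of [1], and the weight $\lambda_1$ is absorbed into $f_t$.

We treat a general memory. Fix $L_0,\dots,L_q\in\mathbb R^p$ and write $(Lx)_t=\sum_iL_i\otimes x_{t-i}$. For targets $b_t\in\mathbb R^p\otimes\mathbb R^d$, the total cost is

$$Q_T(x)+\sum_{t=1}^Tf_t(x_t-u_t),\qquad Q_t(x)=\sum_{s=1}^t\|(Lx)_s-b_s\|^2.\tag{2}$$

Model (1) is the case $(Lx)_t=(\bar x_t,\sqrt\lambda(x_t-x_{t-1}))$ and $b_t=(\tau_t,0)$. Restricting to targets of this form changes no optimal ratio (Lemma B.4).

In the *informed model*, $b_t$, $f_t$ and $u_t$ are revealed before $x_t$ is chosen, and we absorb $u_t$ into $f_t$. In the *hidden model*, $u_t$ is revealed afterwards.

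A *past sequence* $a$ is a finitely supported real sequence on $t\le0$. A *future sequence* $g$ is a finitely supported $\mathbb R^p$-valued sequence on $t\ge1$. Sequences are extended by zero and carry the $\ell^2$ norm. With $\delta$ the unit impulse at time $0$, put

$$P(a)=\sum_{t\le0}\|(La)_t\|^2,\qquad M(a)=\sum_{t\ge1}\|(La)_t\|^2,\qquad c=\|L\delta\|^2.$$

**Assumption 1 (Adversarial Cost).** Each $f_t:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and not identically infinite.

**Assumption 2 (Memory).** Some $L_i$ with $i\ge1$ is nonzero, and there is $\mu>0$ with $P(a)\ge\mu\|a\|^2$ for all past sequences.

Assumption 1 allows any closed, time-varying action set. Assumption 2 holds for (1) with every $w$ and $\lambda$ (Appendix B.4). If no such $\mu$ exists, the lower bounds of Section 3 are infinite.

**Challenges.** Without convexity the agent cannot hedge between two good actions, since their midpoint may be forbidden. A proximal step then yields only a comparison of function values. Each forced choice also stays in memory for $q$ further rounds.

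**Competitive analysis.** An algorithm is $\rho$-competitive if its expected cost is at most $\rho$ times the offline optimum on every fixed input. The *optimal dimension-free ratio* is the supremum over $d$ of the best such $\rho$. Our lower-bound instances can be rescaled, so allowing an additive constant would change nothing.

The answers in the informed model are

$$\rho_{\rm det}=\sup_{\|a\|=1,\ g}\frac{\|L\delta-g\|^2}{\|La-g\|^2},\qquad R(\nu)=\sup_{\|a\|=1,\ g}\frac{\nu+\|g\|^2}{\|La-g\|^2},\tag{3}$$

where $a$ ranges over past sequences and $g$ over future sequences. Both are finite and exceed $1$ (Lemma B.1).

## 3 Optimal Algorithms for Informed SOOTT

For $\rho>1$ write $\kappa=\rho/(\rho-1)$. For a trajectory $e$, let $M_t(e)=\sum_{s>t}\|(Le_{\le t})_s\|^2$, where $e_{\le t}$ is $e$ set to zero after time $t$. Both algorithms in this section use

$$\Theta_t(x,y)=\rho\,Q_t(y)-Q_t(x)-\kappa M_t(x-y).$$

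The last term is a reserve against the future cost of the agent's current disagreement with a comparator $y$.

### 3.1 SPA: An Optimal Deterministic Algorithm

The Shaped Proximal Algorithm (SPA) uses $\rho=\rho_{\rm det}$ and the weight

$$\gamma=\inf\big\{\rho\|La-g\|^2-\|\xi L\delta-g\|^2:\ \|a\|^2-\xi^2=1\big\}.\tag{4}$$

The infimum is over past $a$, future $g$ and $\xi\in\mathbb R$. We show in Appendix B.1 that $\gamma\ge c>0$. The potential of SPA is

$$\Phi_t(y)=\Theta_t(x,y)+\gamma\sum_{s\le t}\big(\|x_s-z_s\|^2-\|y_s-z_s\|^2\big).$$

Let $F_t(y,\xi)$ be its value with $x_t=\xi$ and $z_t=0$. This quadratic is known as soon as $b_t$ is revealed.

> **Algorithm 1: SPA, round $t$**
> 1. Find a minimizer $y^*$ of the convex quadratic $y\mapsto F_t(y,y_t)$.
> 2. Set $z_t=\nabla_\xi F_t(y^*,y_t^*)/(2\gamma)$.
> 3. Output $x_t\in\arg\min_x\{f_t(x)+\gamma\|x-z_t\|^2\}$.

Lines 1 and 2 are linear algebra. If $y^*$ is chosen of minimum norm, then $z_t$ is linear in $b_1,\dots,b_t$ and $x_1,\dots,x_{t-1}$. The adversarial cost enters only in Line 3. For a pure constraint, that line picks the feasible point nearest to $z_t$.

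**Theorem 3.1.** *The optimal dimension-free deterministic ratio in the informed model is exactly $\rho_{\rm det}$. For every trajectory $y$, SPA satisfies*

$$Q_T(x)+\sum_tf_t(x_t)\le\rho_{\rm det}\,Q_T(y)+\sum_tf_t(y_t).$$

*The lower bound holds even when each $f_t$ takes only the values $0$ and $\infty$.*

The proof is in Appendix B.1. In outline, the choice (4) makes $F_t$ jointly convex, and induction makes it nonnegative when $\xi=y_t$. The center $z_t$ is a Lagrange multiplier for that constraint. It therefore keeps $\Phi_t$ nonnegative whichever point Line 3 returns.

### 3.2 RHA: An Optimal Randomized Algorithm

Call $f$ *$\sigma$-weakly convex* if $f+\sigma\|\cdot\|^2$ is convex. The value $\sigma=\infty$ imposes no restriction. The Randomized Hull Algorithm (RHA) uses $\nu=\min\{\sigma,c\}$, $\rho=R(\nu)$, and the proximal hull [14]

$$\psi_t=\operatorname{conv}(f_t+\nu\|\cdot\|^2)-\nu\|\cdot\|^2.$$

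> **Algorithm 2: RHA, round $t$**
> 1. Choose $\hat x_t$ such that $\Psi_t(y):=\Theta_t(\hat x,y)+\sum_{s\le t}(\psi_s(y_s)-\psi_s(\hat x_s))\ge0$ whenever all $\psi_s(y_s)$ are finite.
> 2. Independently of earlier rounds, output a random $x_t$ with mean $\hat x_t$ and $\mathbb E f_t(x_t)+c\,\mathbb E\|x_t-\hat x_t\|^2=\psi_t(\hat x_t)$.

**Theorem 3.2.** *For every $\sigma\in[0,\infty]$, RHA is well defined. It attains the optimal dimension-free randomized ratio for $\sigma$-weakly convex costs, which is exactly $R(\min\{\sigma,c\})$. In particular, the ratio for arbitrary costs is $\rho_{\rm rand}=R(c)$.*

The proof is in Appendix B.2.

**Remark 3.1.** For $\sigma\le c$ we have $\psi_t=f_t$, and RHA can output $\hat x_t$ itself, so randomization does not help. Beyond $\sigma=c$, further non-convexity costs a randomized agent nothing. For arbitrary costs, randomization gains at most a factor of two (Lemma B.1).

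## 4 An Optimal Algorithm for Hidden Targets

A hidden hard constraint rules out any finite ratio, so some regularity is needed. In this section we assume that $\sqrt{f_t}$ is $\sqrt\beta$-Lipschitz on $\mathbb R^d$, for some $\beta>0$. This covers $\beta\operatorname{dist}(\cdot,A)^2$ for any nonempty set $A$. It also covers every nonnegative $f$ with $2\beta$-Lipschitz gradient, because such an $f$ satisfies $\|\nabla f\|^2\le4\beta f$. The costs of [1] are thus included, with $\beta=\lambda_1\ell/2$.

For a past sequence $a$, define

$$N(a)=\min_{e\in\ell^2(t\ge1)}\ \sum_{t\ge1}\big(\|(L(a+e))_t\|^2+\beta e_t^2\big),\qquad \rho_{\rm hid}=1+\sup_{\|a\|=1}\frac{\beta+N(a)}{P(a)}.$$

Let $N_t$ be the quadratic form $N$ shifted to time $t$ and summed over the $d$ coordinates. The Oblivious Tracking Algorithm (OTA) uses $\rho=\rho_{\rm hid}$.

> **Algorithm 3: OTA, round $t$**
>
> Output $x_t$ such that, for all $y$,
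> $$\Xi_t(y):=\rho\,Q_t(y)-Q_t(x)-\kappa\Big[\beta\sum_{s\le t}\|x_s-y_s\|^2+N_t(x-y)\Big]\ge0.$$

**Theorem 4.1.** *OTA is well defined and $\rho_{\rm hid}$-competitive in the hidden model. No deterministic or randomized algorithm has a smaller dimension-free ratio, even if $f_t$ is a single function announced in advance.*

The proof is in Appendix B.3.

**Remark 4.1.** OTA reads only the tracking targets. The algorithms of [1, 7] for convex costs use past values of $u_t$ to simulate an informed agent. For the present class of costs, that feedback has no worst-case value.

## 5 Case Study: The Sliding Window

We now specialize to (1), where $c=\frac1{w+1}+2\lambda$.

**Theorem 5.1.** *For all $w\ge0$ and $\lambda,\beta>0$, with absolute constants,*

$$\rho_{\rm det},\ \rho_{\rm rand}=\Theta\Big(1+\lambda+w^2+\frac w\lambda\Big),$$

$$\Omega\big(\beta(1+w^2/\lambda)\big)\le\rho_{\rm hid}\le O\big((\beta+c)(1+w^2/\lambda)\big).$$

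*For $w=0$,*

$$R(\nu)=\frac{1+\nu+\sqrt{(1-\nu)^2+4\lambda}}2,\qquad \rho_{\rm det}=\sup_{v\ge0}\frac{1+\lambda+\lambda(1+v)^2}{1+\lambda(\sqrt{1+v^2}-1)^2}.$$

*In this case $\rho_{\rm rand}=1+\lambda+\sqrt{\lambda^2+\lambda}$, and $\rho_{\rm det}=2\lambda+O(\lambda^{2/3})$ for $\lambda\ge1$.*

The proof is in Appendix B.4. For $w=0$, the value $R(0)$ is the optimal convex ratio of [2].

The exact lower bounds use high dimension. The next result shows that this is necessary.

**Theorem 5.2.** *Let $\lambda\ge\max\{1,w^2\}$. In the informed model in dimension $d$, the optimal deterministic ratio is $\Omega(\lambda^{\max\{1/2,\,1-1/d\}})$. It is $O(\lambda^{1-1/(d+1)})$ for $d\ge2$ and $O(\sqrt\lambda\log^3(2\lambda))$ for $d=1$. All constants are absolute.*

The proof is in Appendix B.5. The algorithm follows a work function lazily at geometrically spaced scales, and a packing argument limits the number of long moves.

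**Remark 5.1.** The model of [5, 6] has switching cost $\frac12\|x_t-x_{t-1}\|^2$ and hitting costs $h_t\ge0$ with $h_t(x)\ge h_t(v_t)+\frac m2\|x-v_t\|^2$. For lower semicontinuous $h_t$, it is a special case of (1), with $w=0$, $\lambda=1/m$, $\tau_t=v_t$ and $f_t=\frac2mh_t-\|\cdot-v_t\|^2$. Theorems 5.1 and 5.2 therefore give the improvements on $1+4/m$ stated in the introduction. We do not claim that the leading constant $2$ is optimal for this subclass.

## 6 Concluding Remarks

The tracking and switching terms supply all the curvature that SOOTT needs. Without convexity, the optimal dimension-free ratios are explicit extremal quantities of the memory filter. Two questions remain open in fixed dimension: the exponent between $1-1/d$ and $1-1/(d+1)$ in Theorem 5.2, and the regime $\lambda<w^2$.

## A Additional Literature Review

**Smoothed online optimization.** With one step of memory, the optimal ratio is known for strongly convex costs [2] and for convex costs with quadratic growth [3]. Longer memory and hidden targets are studied in [1, 7, 8], always with strongly convex costs. Non-convex costs are studied in [5, 6, 9], with one step of memory and a growth condition.

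**Competitive control.** For fixed quadratic costs, [10] designs competitive controllers, and [4] finds the optimal ratio through a Nehari problem. The value $R(0)=1+\sup M/P$ is a Hankel-norm expression of the same kind. Formula (3) shows how it changes without convexity.

**Sources of the techniques.** The induction for SPA is in the spirit of Parrott's completion theorem [11], and its multiplier comes from the S-lemma [12]. Adversaries that open a new orthogonal direction at each step are standard in oracle complexity, and [15] derives optimal methods from the duals of such constructions. Rounding a linear prediction is the architecture of noise-shaping quantizers, as in [16]. Lemma B.2 is a standard use of the KKM lemma [13], and work functions go back to [17].

## B Proofs of Theoretical Results

We begin with four lemmas.

**Lemma B.1.** *Let $\rho>1$.*

*(i) For vectors $A,X$ in an inner product space, $\min_g\{\rho\|A-g\|^2-\|X-g\|^2\}=-\kappa\|A-X\|^2$.*

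*(ii) If $x_t=y_t$, then $\Theta_t(x,y)\ge\Theta_{t-1}(x,y)$.*

*(iii) $R(\nu)\le\rho$ if and only if $\rho P(a)\ge\nu\|a\|^2+\kappa M(a)$ for all past $a$.*

*(iv) $R(0)=1+\sup M/P\in(1,\infty)$, $\ R(0)\le R(\nu)\le R(0)+\nu/\mu$, and $R(c)\le\rho_{\rm det}\le2R(c)$.*

*Proof.* Part (i) follows by completing the square. In (ii), the difference $e=x-y$ has $e_t=0$, so $M_{t-1}(e)=\|(Le)_t\|^2+M_t(e)$. Hence, by (i),

$$\Theta_t-\Theta_{t-1}=\rho\|(Ly)_t-b_t\|^2-\|(Lx)_t-b_t\|^2+\kappa\|(Le)_t\|^2\ge0.$$

For (iii), minimize $\rho\|La-g\|^2-\|g\|^2$ over future $g$ using (i).

In (iv), the formula for $R(0)$ is the case $\nu=0$ of (iii). The bounds on $R(\nu)$ use $\|La-g\|^2\ge P(a)\ge\mu$. Averaging the numerator of $\rho_{\rm det}$ over $\pm(a,g)$ gives $R(c)\le\rho_{\rm det}$. Finally, $\|L\delta-g\|^2\le2c+2\|g\|^2$. ∎

**Lemma B.2.** *Let $Y$ be a nonempty convex set, $\pi:Y\to\mathbb R^d$ an affine map, and $H:Y\times\mathbb R^d\to[-\infty,\infty)$ convex in its first argument. Suppose that each set $C_y=\{x:H(y,x)\ge0\}$ is compact and contains $\pi(y)$. Then $\bigcap_yC_y\neq\emptyset$.*

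*Proof.* By compactness it suffices to intersect finitely many sets $C_{y^1},\dots,C_{y^k}$. For $\alpha$ in the simplex, let $y_\alpha=\sum_i\alpha_iy^i$. Then

$$\sum_i\alpha_iH(y^i,\pi(y_\alpha))\ge H(y_\alpha,\pi(y_\alpha))\ge0.$$

So $\alpha$ lies in the closed set $\{\alpha:\pi(y_\alpha)\in C_{y^i}\}$ for some $i$ in its support. The KKM lemma [13] states that closed sets with this covering property have a common point. ∎

**Lemma B.3.** *Let $e_1,\dots,e_{T+k}$ be orthonormal. Let $E\in\ell^2$ vanish before time $-k$, and let $g\in\ell^2$ vanish before time $1$. For $1\le t\le T$ put*

$$y_t=\sum_rE_{t-r}e_r,\qquad b_t=\sum_{r<t}g_{t-r}\otimes e_r.\tag{5}$$

*Then $Q_T(y)\le T\|LE-g\|^2+O(1)$, where the constant depends only on $L,E,g$.*

*Proof.* For $t>q$ we have $(Ly)_t-b_t=\sum_r(LE-g)_{t-r}\otimes e_r$. The first $q$ rounds have bounded cost. ∎

**Lemma B.4.** *For the memory of (1), an algorithm for targets $(\tau_t,0)$ yields an algorithm with the same ratio for general targets $(b_t',b_t'')$.*

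*Proof.* Let $v_t=\lambda^{-1/2}\sum_{s\le t}b_s''$, which is known at time $t$. Substitute $x_t=x_t'+v_t$. The cost of $x'$ has the form (1), with $\tau_t=b_t'-\bar v_t$ and adversarial target $u_t-v_t$. All our cost classes are invariant under translation. ∎

### B.1 Proof of Theorem 3.1

**The multiplier.** Let $\rho=\rho_{\rm det}$. On triples $(a,\xi,g)$ consider the quadratic forms

$$\mathcal J=\rho\|La-g\|^2-\|\xi L\delta-g\|^2,\qquad \mathcal C=\|a\|^2-\xi^2.$$

By (3) and homogeneity, $\mathcal C=0$ implies $\mathcal J\ge0$.

Suppose $\mathcal C(U)=1$ and $\mathcal C(V)=-1$. The polynomial $s\mapsto\mathcal C(U+sV)$ has roots $s_-<0<s_+$ with $s_-s_+=-1$. Average the inequalities $\mathcal J(U+s_\pm V)\ge0$ with weights that give $s$ mean zero. The second moment of $s$ is then $1$, so $\mathcal J(U)+\mathcal J(V)\ge0$.

Thus the infimum (4) is finite, and $\mathcal J\ge\gamma\,\mathcal C$ everywhere. The triple $(0,1,0)$ gives $\gamma\ge c$. Minimizing over $g$ with Lemma B.1(i) gives, for all $a$ and $\xi$,

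$$\rho P(a)-\|L_0\|^2\xi^2-\kappa M(\xi\delta-a)+\gamma\xi^2-\gamma\|a\|^2\ge0.\tag{6}$$

**Upper bound.** We show by induction that $\Phi_t(y)\ge0$ for all $y$, starting from $\Phi_0=0$.

The homogeneous quadratic part of $F_t(y,\xi)$ is the left side of (6), shifted to time $t$ and summed over coordinates. So $F_t$ is jointly convex. Lemma B.1(ii) gives $F_t(y,y_t)\ge\Phi_{t-1}(y)\ge0$. A quadratic that is bounded below attains its minimum, so $y^*$ exists.

By Lines 1 and 2, the convex function

$$(y,\xi)\mapsto F_t(y,\xi)+2\gamma\langle z_t,y_t-\xi\rangle$$

is stationary at $(y^*,y_t^*)$, where its value is nonnegative. It is therefore nonnegative everywhere. At $\xi=x_t$ it equals $\Phi_t(y)$, which completes the induction.

Line 3 gives $\gamma(\|x_t-z_t\|^2-\|y_t-z_t\|^2)\le f_t(y_t)-f_t(x_t)$. Substituting this into $\Phi_T(y)\ge0$ and using $M_T\ge0$ proves the stated inequality.

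**Lower bound.** Fix a unit past sequence $a$ and a future sequence $g$, both supported in $[-k,k]$. Let $d=T+k$. At time $t$, let $f_t$ be $0$ on the unit sphere of $\{x_1,\dots,x_{t-1}\}^\perp$ and $\infty$ elsewhere, and let $b_t=\sum_{r<t}g_{t-r}\otimes x_r$.

An algorithm with finite cost plays an orthonormal sequence. For $t>k+q$,

$$(Lx)_t-b_t=\sum_r(L\delta-g)_{t-r}\otimes x_r$$

has squared norm $\|L\delta-g\|^2$.

Extend $e_r=x_r$ to an orthonormal basis, and define $y$ by (5) with $E=a$. Each $y_t$ is a unit vector in the span of $e_t,\dots,e_{t+k}$, so $f_t(y_t)=0$. By Lemma B.3 the ratio is at least

$$\frac{(T-k-q)\|L\delta-g\|^2}{T\|La-g\|^2+O(1)}.$$

Let $T\to\infty$ and take the supremum over $a$ and $g$. ∎

### B.2 Proof of Theorem 3.2

**Upper bound.** If $\sigma\le c$, then $\psi_t=f_t$ and Line 2 can use a point mass. Otherwise $\nu=c$, and we use the following fact [14, Corollary 3.47]. The convex hull of a proper lower semicontinuous function of superlinear growth is lower semicontinuous, and each of its finite values is attained by a finite convex combination. Applied to $f_t+c\|\cdot\|^2$, it supplies the distribution in Line 2. In both cases $\psi_t$ is lower semicontinuous and $\nu$-weakly convex, and $0\le\psi_t\le f_t$.

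For Line 1, apply Lemma B.2 to $\Psi_t$ as a function of $(y,\hat x_t)$, with $Y=\prod_{s\le t}\operatorname{dom}\psi_s$ and $\pi(y)=y_t$. Its hypotheses hold:

- $\Psi_t$ is convex in $y$, by Lemma B.1(iii) and the weak convexity of each $\psi_s$.
- $C_y$ is closed because $\psi_t$ is lower semicontinuous. It is bounded because $\psi_t\ge0$ and $L_0\neq0$, the latter by Assumption 2.
- If $\hat x_t=y_t$, then $\Psi_t(y)\ge\Psi_{t-1}(y)\ge0$, by Lemma B.1(ii) and induction.

The means $\hat x_t$ are deterministic and the samples are independent. Hence $\mathbb EQ_T(x)\le Q_T(\hat x)+c\sum_t\mathbb E\|x_t-\hat x_t\|^2$. The expected total cost is therefore at most

$$Q_T(\hat x)+\sum_t\psi_t(\hat x_t)\le\rho\,Q_T(y)+\sum_tf_t(y_t).$$

**Random subspaces.** Fix $T,k$ and an integer $B\ge2$. Let $d=B^{T+k}$ and $I_1=\{1,\dots,d\}$. For $t\le T+k$, choose $I_{t+1}\subset I_t$ uniformly among subsets of size $|I_t|/B$. Then let $e_t$ be a coordinate vector with a uniform index in $I_t\setminus I_{t+1}$ and an independent uniform sign. Let $V_t$ be the coordinate subspace of $I_t$.

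**Lower bound.** Fix $a,g,k$ as in Appendix B.1, and use (5) with $E=a$. Let $f_t(x)=\nu(1-\|x\|^2)$ on the unit ball of $V_t$ and $\infty$ elsewhere. This function is $\sigma$-weakly convex. Since $y_t$ is a unit vector in $V_t$, every instance has optimum at most $T\|La-g\|^2+O(1)$.

Consider a deterministic algorithm with finite cost. Its action $x_t$ lies in $V_t$ and depends only on $I_1,\dots,I_t$ and $e_1,\dots,e_{t-1}$. So $\langle x_t,e_r\rangle=0$ for $r<t$, and the random sign gives $\mathbb E\langle x_t,e_r\rangle=0$ for $r\ge t$. It follows that $\mathbb E\langle(Lx)_t,b_t\rangle=0$.

For $r>t$ we have $x_r\in V_{t+1}$, so

$$\mathbb E|\langle x_t,x_r\rangle|\le\mathbb E\|\Pi_{V_{t+1}}x_t\|\le B^{-1/2}.$$

Expanding $Q_T(x)$, the expected cost is at least

$$\sum_{k<t\le T-q}\mathbb E\big[c\|x_t\|^2+\|g\|^2+\nu(1-\|x_t\|^2)\big]-O(TB^{-1/2}).$$

Each summand is at least $\nu+\|g\|^2$, because $\nu\le c$. Averaging over the agent's coins extends the bound to randomized algorithms. Let $B\to\infty$, then $T\to\infty$, and take the supremum over $a$ and $g$. ∎

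### B.3 Proof of Theorem 4.1

**Upper bound.** The definition of $\rho=\rho_{\rm hid}$ gives $\rho P(a)\ge\kappa(\beta\|a\|^2+N(a))$, so $\Xi_t$ is convex in $y$. For each $y$, the set of $x_t$ with $\Xi_t(y)\ge0$ is compact. The definition of $N$ gives

$$N_{t-1}(e)=\min_{e_t}\big\{\|(Le)_t\|^2+\beta\|e_t\|^2+N_t(e)\big\},$$

with a minimizer $K_t(e_{<t})$ that is linear in $e_{<t}$.

Put $\pi(y)=y_t+K_t((x-y)_{<t})$. At $x_t=\pi(y)$, the calculation of Lemma B.1(ii) gives $\Xi_t(y)\ge\Xi_{t-1}(y)$. By Lemma B.2 and induction, OTA is well defined.

The Lipschitz assumption gives

$$f_t(x_t-u_t)\le\Big(\sqrt{f_t(y_t-u_t)}+\sqrt\beta\,\|x_t-y_t\|\Big)^2\le\rho f_t(y_t-u_t)+\kappa\beta\|x_t-y_t\|^2.$$

Summing over $t$ and using $\Xi_T(y)\ge0$ proves the upper bound.

**Lower bound: the instance.** Fix a unit past sequence $a$ supported in $[-k,0]$. Let $e^*$ attain $N(a)$, and put

$$E=a+e^*,\qquad G=\beta+N(a),\qquad \theta=1+P(a)/G,\qquad g=\theta\,(LE)_{\ge1}.$$

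Use the random subspaces of Appendix B.2, and define $y$ and $b$ by (5). Let

$$A_t=\Big\{\theta\sum_{r\le t}E_{t-r}e_r+z:\ z\in V_{t+1},\ \|z\|=\theta\|a_{<0}\|\Big\}.$$

This set contains $\theta y_t$ and lies in the ball of radius $D_0=\theta\|E\|$.

Only finitely many sets $A^{(j)}$ can occur as an $A_t$. For a radius $D$ chosen below, take points $p_j$ at mutual distance at least $2(D+D_0)$. Announce

$$f=\beta\operatorname{dist}\Big(\cdot,\ \bigcup_j(A^{(j)}+p_j)\Big)^2,$$

and set $u_t=-p_j$ when $A_t=A^{(j)}$. Then $f(x-u_t)\le\beta\operatorname{dist}(x,A_t)^2$, with equality when $\|x\|\le D$. By Lemma B.3, the optimum is at most

$$T\big[P(a)+(\theta-1)^2G\big]+O(1)=T\theta P(a)+O(1).\tag{7}$$

**Bounded actions.** We have $\|b_t\|\le\|g\|$, $f(x-u_t)\le\beta(\|x\|+D_0)^2$ and $L_0\ne0$. So there are radii $D_0\le D_1\le\dots\le D_T$, independent of $B$ and $D$, with the following property. If the earlier actions have norm at most $D_{t-1}$ and $\|x_t\|>D_t$, then round $t$ alone costs more than any entire trajectory bounded by $D_{t-1}$.

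An algorithm about to exceed $D_t$ for the first time therefore does better by playing zero from then on. Taking $D=D_T$, we may assume that $\|x_t\|\le D$ for all $t$.

**The online cost.** Fix a deterministic algorithm. Obtain $x_t'$ from $x_t$ by zeroing the coordinates in $I_{t+1}$ and the coordinate of $e_t$. These are drawn after $x_t$ is determined, so $\mathbb E\|x_t-x_t'\|^2\le2D^2/B$. On bounded trajectories the cost is Lipschitz, uniformly in $B$. Replacing $x$ by $x'$ thus changes the expected cost by $o(1)$ as $B\to\infty$.

Since $x_t'\perp V_{t+1}$, we have $\operatorname{dist}(x_t',A_t)=\|x_t'-\theta y_t\|$. The cost of $x'$ now splits over orthogonal directions. For $k<r\le T$, the sequence $j\mapsto\theta E_j-\langle x_{r+j}',e_r\rangle$ equals $\theta a$ on $j\le0$. So direction $e_r$ contributes at least $\theta^2(\beta+N^{(T-r)}(a))$, where $N^{(H)}$ is defined like $N$ with the sum stopped at $H$.

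The values $N^{(H)}(a)$ increase to $N(a)$. Indeed, they are at most $N(a)$, so their minimizers are bounded in $\ell^2$, and Fatou's lemma applies along a pointwise convergent subsequence.

Average over the agent's coins, compare with (7), and let $B\to\infty$ and then $T\to\infty$. The ratio is at least $\theta G/P(a)=1+G/P(a)$. Taking the supremum over $a$ completes the proof. ∎

### B.4 Proof of Theorem 5.1

**Order of growth.** Put $n=w+1$ and $\Delta a_t=a_t-a_{t-1}$. With norms taken over $t\le0$, write $P=P(a)=\|\bar a\|^2+\lambda\|\Delta a\|^2$. We have

$$a_t=\bar a_t+\sum_{j=0}^{w-1}\frac{w-j}n\,\Delta a_{t-j}.$$

The coefficients lie in $[0,1]$ and sum to $w/2$. The Young and Cauchy–Schwarz inequalities give

$$\|a\|^2\le\Big(1+\frac{w^2}{4\lambda}\Big)P,\qquad a_t^2\le\Big(1+\frac w{2\lambda}\Big)P.\tag{8}$$

The first bound verifies Assumption 2.

Next, with $S=\sum_{i=0}^wa_{-i}^2$,

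$$M(a)=\lambda a_0^2+\sum_{j=1}^w\Big(\frac1n\sum_{i=0}^{j-1}a_{-i}\Big)^2\le\lambda a_0^2+\frac S2.$$

Put $v_t=a_t+a_{t-n}$. Since $a_t-a_{t-n}=n\Delta\bar a_t$, summation by parts and (8) give

$$S=\sum_{t\le0}(a_t^2-a_{t-n}^2)=n\Big(v_0\bar a_0-\sum_{t\le0}\bar a_{t-1}\Delta v_t\Big)\le n\Big(2\sqrt{1+\tfrac w{2\lambda}}+\lambda^{-1/2}\Big)P.$$

For $w\ge1$ this is at most $\frac32(n^2+1+w/\lambda)P$. For $w=0$ we have $S\le P$. Hence $R(0)=O(1+\lambda+w^2+w/\lambda)$.

Also, $c(1+w^2/\lambda)=\Theta(1+\lambda+w^2+w/\lambda)$. All the upper bounds now follow from (8), Lemma B.1(iv) and $N\le M$.

For the lower bounds, let $a$ be a normalized segment of $\cos(\omega t)$ whose length tends to infinity. For $\omega=0$ we get $\|La\|^2\to1$. For $w\ge1$ and $\omega=2\pi/n$ we get $\|La\|^2\to4\lambda\sin^2(\pi/n)$. So $\sup_{\|a\|=1}\|La\|^{-2}=\Omega(1+w^2/\lambda)$. It remains to use $R(c)\ge c/\|La\|^2$ and $\rho_{\rm hid}\ge\beta/\|La\|^2$.

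**The case $w=0$.** Write the switching component of $g_1$ as $\sqrt\lambda\,v$. Every other component of $g$ adds the same amount to the numerator and denominator in (3). Since the suprema exceed $1$, those components may be dropped.

Let $r=\|a_{<0}\|$, so that $r^2+a_0^2=1$. The triangle inequality gives $\|\Delta a\|\ge1-r$, and truncated geometric sequences approach equality. The infimum of the denominator over $a$ is therefore

$$1+\lambda\min_{r^2+a_0^2=1}\big[(1-r)^2+(a_0+v)^2\big]=1+\lambda(h-1)^2,\qquad h=\sqrt{1+v^2}.$$

The numerator of $\rho_{\rm det}$ is $1+\lambda+\lambda(1+v)^2$, which gives its formula.

The numerator of $R(\nu)$ is $\nu+\lambda(h^2-1)$. Since $\max_{h\ge1}\{h^2-\rho(h-1)^2\}=\kappa$, we have $R(\nu)\le\rho$ exactly when $\nu+\lambda/(\rho-1)\le\rho$. Solving gives the formula for $R(\nu)$.

Finally, let $\lambda\ge1$. For $v\ge1$, the quotient defining $\rho_{\rm det}$ is $O(1)$. For $v\le1$, it exceeds $2\lambda$ by at most $\max_v\{1+3\lambda v-\frac29\lambda^2v^4\}=O(\lambda^{2/3})$. At $v=0$ it equals $1+2\lambda$. ∎

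### B.5 Proof of Theorem 5.2

Let $n=\lceil\sqrt\lambda\rceil$. The identity before (8) gives $\|\bar x-x\|\le\frac{\sqrt\lambda}2\|\Delta x\|$. Replacing $(w,\lambda)$ by $(0,n^2)$ therefore changes the cost of every trajectory by at most an absolute factor. We make this replacement and write $h_t=\|\cdot-\tau_t\|^2+f_t$.

**Lower bound.** Let $1\le k\le n$. By a volume argument, the unit ball contains $k+1$ points at mutual distance at least $r=(k+1)^{-1/d}$. Present $n$ rounds with $\tau_t=0$ and $f_t=0$.

In each of the next $k$ rounds, delete the point at distance less than $r/2$ from $x_{t-1}$, if there is one. Allow only the surviving points as actions, and keep $\tau_t=0$. The agent pays at least $kn^2r^2/4$.

The offline solution moves at constant speed to a final survivor during the first $n$ rounds and stays there. It pays at most $3n$. The choices $k=1$ and $k=n$ give the claim.

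**Upper bound: reduction to one block.** Divide time into blocks of $n$ rounds. Let $o_1=0$, and let $o_{i+1}$ be the mean of $\tau_t$ over block $i$. Within block $i$, index rounds from $1$ and define

$$W_0(x)=\|x-o_i\|^2,\qquad W_t(x)=\frac{h_t(x)}n+\min_y\{W_{t-1}(y)+n\|x-y\|^2\}.$$

These functions are lower semicontinuous, $W_t(x)\ge\frac12\|x-o_i\|^2$, and $\min W_t$ is nondecreasing. Let $E_i$ be the last value of $\min W_t$ in the block.

Let $C_i$ be the cost of the offline optimum in block $i$, with $C_0=0$. By Cauchy–Schwarz, its position at the end of block $i$ is within $\sqrt{2C_i/n}$ of $o_{i+1}$ and within $\sqrt{C_i/n}$ of its position at the start. Hence

$$nE_i\le2C_{i-1}+C_i,\qquad n\|o_{i+1}-o_i\|^2=O(C_{i-1}+C_i).$$

Put $\Lambda=n^{1-2/(d+1)}$ for $d\ge2$, and $\Lambda=\log_2^3(2n)$ for $d=1$. We will choose actions in block $i$ so that

$$W_t(x_t)=O(E_i),\qquad \sum_{t\ge2}\|x_t-x_{t-1}\|^2=O(\Lambda E_i).\tag{9}$$

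The first bound gives $h_t(x_t)=O(nE_i)$ and $\|x_t-o_i\|^2=O(E_i)$, so it also controls the moves between blocks. The total cost is then $O(n\Lambda)\sum_iC_i$, which proves the theorem.

**Phases.** Translate so that $o_i=0$. While $\min W_t=0$, play $0$. Afterwards, let $Z$ be the least integer power of two with $Z^2\ge\min W_t$. A *phase* is a maximal run of rounds with the same $Z$. Within a phase, rescale lengths by $Z$ and $W_t$ by $Z^2$, so that $Z=1$.

For $K\in[0,1]$, let

$$U_t^K(p)=\min_x\{W_t(x)+K\|x-p\|\},$$

and let $\xi_t^K(p)$ be a minimizer. We use three facts.

(a) $U_t^K$ is $1$-Lipschitz, and $U_t^K+t/(4n)$ is nondecreasing in $t$. The latter follows from $ns^2-Ks\ge-1/(4n)$.

(b) If $x=\xi_t^K(p)$, then $U_t^{K'}(x)=W_t(x)$ for every $K'\ge K$, by the triangle inequality.

(c) Comparing such an $x$ with a minimizer of $W_t$ gives $\frac12\|x\|^2\le W_t(x)\le1+\sqrt2+\|x\|$. So $\|x\|\le4$ and $W_t(x)\le7$. Likewise, $0\le U_t^K+t/(4n)\le7$ on the ball of radius $4$.

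**The algorithm within a phase.** The parameters $r_0>0$ and $\eta_j>0$, with $\sum_j\eta_j\le1$, are chosen below. Put $r_j=2^jr_0$, and let $J\ge0$ be least with $r_J\ge2$. Put $K_j=\sum_{i=j}^J\eta_i$ and $K_{J+1}=0$.

In the first round, play a minimizer of $W_t$ and place centers $p_0,\dots,p_{J+1}$ there. In each later round, say that scale $j\le J$ *fails* if $\|\xi_t^{K_j}(p_j)-p_j\|>r_j$.

- If no scale fails, play $\xi_t^{K_0}(p_0)$.
- Otherwise, let $j$ be the largest failing scale. Play $\xi_t^{K_{j+1}}(p_{j+1})$ and move $p_0,\dots,p_j$ to that point.

These rules preserve $\|x_t-p_0\|\le r_0$ and $\|p_j-p_{j+1}\|\le r_{j+1}$ for $j<J$. A round without failure therefore moves at most $2r_0$. A round whose largest failing scale is $j$ moves at most $6r_j$; for $j=J$ this follows from (c).

**Counting failures.** Suppose scale $j$ fails at time $t$, and $p=p_j$ was last placed at time $s$. Put $\varepsilon=\eta_jr_j$. By (b), $U_s^{K_j}(p)=U_s^{K_{j+1}}(p)$. The failure gives $U_t^{K_j}(p)\ge U_t^{K_{j+1}}(p)+\varepsilon$. By (a), the function $U_t^{K_j}+t/(4n)$ has risen by at least $\varepsilon$ at $p$ since time $s$.

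A failure requires $\varepsilon\le8$, by (c). Take an $\varepsilon/4$-net of the ball of radius $4$ with at most $(1+32/\varepsilon)^d$ points. The function has risen by at least $\varepsilon/2$ at one net point. The intervals $(s,t]$ of different failures of scale $j$ are disjoint, and each net point rises by at most $7$ in total. So the number of failures of scale $j$ is at most

$$\frac{14}\varepsilon\Big(1+\frac{32}\varepsilon\Big)^d\le\Big(\frac{40}{\eta_jr_j}\Big)^{d+1}.$$

The sum of squared moves within the phase is therefore at most

$$4nr_0^2+36\sum_{j=0}^Jr_j^2\Big(\frac{40}{\eta_jr_j}\Big)^{d+1}.$$

For $d\ge2$, take $r_0=280\,n^{-1/(d+1)}$ and $\eta_j=2^{-j/4}/7$. The $j$-th summand is then at most $nr_0^2\,2^{-j/4}$, so the total is $O(\Lambda)$. For $d=1$, take $r_0=n^{-1/2}$ and $\eta_j=1/(J+1)$. The total is $O((J+1)^3)=O(\Lambda)$.

Undoing the rescaling, a phase contributes $O(\Lambda Z^2)$, including its first move, which has length at most $8Z$. The values $Z^2$ grow geometrically and are at most $4E_i$. Together with (c), this proves (9). ∎
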